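# Cross-Validating Sharpness-Aware Minimization in Two Runs by Learning Perturbation Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation radius of sharpness-aware minimization (SAM) should be chosen to minimize the test loss. The LETS method tunes it through the squared gap between training and validation mini-batches, and in practice draws both from the training set. We ask whether such batches can reveal the test loss once every example has been used many times, and prove that they can. Our method compares the logs of two ordinary runs with different batch seeds. It moves each training example back along its own past gradients and learns the radii of this perturbation by closing a gap between the two kinds of batches. For smooth nonconvex networks of fixed width in high dimension, over a fixed training horizon, this recovers the $n$ leave-one-out predictions in mean square. It also estimates the test loss within $\tilde O(n^{-1/2})$, although the generalization gap can be of order one. The inputs may be non-Gaussian with unknown covariance, and the labels are arbitrary. The SAM radius can thus be selected from a grid as well as by a test-loss oracle, up to $\tilde O(n^{-1/2})$, with no held-out data and no Hessians.

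**Keywords:** Sharpness-Aware Minimization · Cross-Validation · Hyperparameter Optimization

## 1 Introduction

A network trained for many epochs fits its training examples better than new ones, so its hyperparameters are normally chosen on withheld data. A validation set of size $m$ measures the test loss to accuracy $m^{-1/2}$. Reaching accuracy $n^{-1/2}$ therefore takes a constant fraction of the $n$ available examples. Leave-one-out cross-validation wastes no data, but it takes $n$ training runs.

Sharpness-aware minimization (SAM) [9] evaluates each gradient after an ascent step of radius $\rho$, and its accuracy depends strongly on that radius. Wang, Jiang, Fu and Zhang [26] proposed LETS, which learns $\rho$ by minimizing the squared gap between a validation loss and the training loss. Following [16], their experiments draw the validation batches from the training set. This would be an attractive way to tune if it measured generalization. However, after $K$ epochs a validation example has itself been trained on about $K$ times. In our setting the gap seen by LETS has mean $O(1/K)$, even when the true gap is of order one (Section 3.1).

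In this paper, we show that a different gap between the same two kinds of batches does determine the test loss. Our method is called **TW**o-run val**I**datio**N** (TWIN). It rests on one observation: if a perturbation has undone what an example contributed to its own prediction, then the perturbed prediction no longer depends on when that example was sampled. We learn the radii of the perturbation by enforcing this property. A second run removes the noise that would otherwise grow with $K$.

We make three contributions. (i) We prove that two runs of mini-batch SAM or SGD and one linear solve reproduce leave-one-out cross-validation for nonconvex networks with all layers trained. (ii) We prove that the resulting estimate of the test loss has error $O(\log T/\sqrt n)$ after $T$ steps, which is optimal up to the logarithm. This gives an oracle inequality for the SAM radius without held-out data. (iii) These guarantees require one nondegeneracy check, which is computed from the logs. We show that it passes for margin losses, and that adding noise to the updates makes it unnecessary for every model in our class.

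**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_{\min}$ for the smallest singular value. The training set consists of i.i.d. examples $z_i=(X_i,y_i)$, $i\le n$, and $(X,y)$ is a fresh example. A prime marks a quantity from the second run. The notation $\tilde O$ hides powers of $\Lambda=\log T$.

## 2 Related Work

**Sharpness-Aware Minimization and Its Radius.** SAM [9] and its adaptive variant [15] select $\rho$ by a search. LETS [26] updates it with one-step hypergradients, as was done for other hyperparameters in [16,18]. The theorem in [26] concerns stationarity of the training loss when the radius is $O(T^{-1/2})$. It does not address the test loss.

**Risk Estimation without Held-Out Data.** Approximate leave-one-out formulas apply to minimizers of convex problems [22]. Along a training trajectory, one can track an approximate leave-one-out iterate for each example [19], and leave-one-out is known to be consistent for gradient descent on least squares [20].

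The closest results correct the training residuals with a memory kernel. Bellec and Tan [1] obtain root-$n$ estimates for linear models with Gaussian design, and extend them to SGD with batches of size proportional to $n$ [25]. Han and Xu [12] and Han and Imaizumi [11] allow nonconvex losses and finite-width networks, for full-batch descent on inputs with independent coordinates. These methods compute the kernel from derivatives of the update rule, and their bounds grow quickly with the number of steps. Lovig [17] changes the optimizer so that the training error tracks the test error.

To our knowledge, no earlier root-$n$ guarantee covers small-batch, multi-epoch training of nonconvex networks. Ours also allows dependent non-Gaussian inputs and arbitrary labels, and it never differentiates the update rule.

**Randomized Training as an Experiment.** The linear form of an example's effect on itself comes from dynamical mean-field theory [4,10], and our derivation uses the leave-one-out technique [7]. TracIn [21] sums an example's own gradients with fixed weights. The methods of [8,13] relate outputs to inclusion indicators over many runs. The disagreement of two runs on unlabeled data predicts the test error under a calibration hypothesis [14]. Our estimating equation is a form of Robins' g-estimation for sequentially randomized trials [24], and the variant in Section 3.3 is related to Monte Carlo SURE [23].

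## 3 The TWIN Method

We first describe the model and the difficulty with resampled validation (Section 3.1). We then give the method (Section 3.2) and a variant with added noise (Section 3.3).

### 3.1 Problem Formulation

An example has a feature matrix $X\in\mathbb R^{D\times k}$. A model $\theta\in\mathbb R^D$ has *pre-activation* $X^\top\theta\in\mathbb R^k$ and test loss
$$\mathcal L(\theta)=\mathbb E\,\ell(X^\top\theta,y).$$
The function $\ell$ need not be convex.

This form includes networks of any fixed width and depth. Let $x\in\mathbb R^d$ be the input, $W\in\mathbb R^{d\times k_1}$ the first layer, and $\alpha\in\mathbb R^{k_2}$ all remaining weights and biases. Take
$$\theta=(\operatorname{vec}W,\sqrt n\,\alpha),\qquad X=\operatorname{diag}(I_{k_1}\otimes x,\ n^{-1/2}I_{k_2}).$$
Then $X^\top\theta=(W^\top x,\alpha)$, and all layers move on the same time scale.

At step $t=1,\dots,T$, a batch $\mathcal B_t$ is drawn uniformly from the $b$-element subsets of $\{1,\dots,n\}$, independently of the other steps. With $L_t(\theta)=\sum_{i\in\mathcal B_t}\ell(X_i^\top\theta,y_i)$, SAM performs
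$$\theta_t=\theta_{t-1}-\eta\nabla L_t\Big(\theta_{t-1}+\rho\frac{\nabla L_t(\theta_{t-1})}{\sqrt{|\nabla L_t(\theta_{t-1})|^2+\xi^2}}\Big)
=\theta_{t-1}-\eta\sum_{i\in\mathcal B_t}X_ig_{t,i}. \tag{1}$$
Here $\xi>0$ stabilizes the normalization, and $\rho=0$ gives SGD. The *signal* $g_{t,i}\in\mathbb R^k$ is the gradient of $\ell(\cdot,y_i)$ at the perturbed pre-activation. Backpropagation already computes it. We set $g_{t,i}=0$ for $i\notin\mathcal B_t$.

The number of epochs is $K=bT/n$. We write $\eta=\tau/K$, so the *horizon* $\tau$ is the expected total step size applied to one example. The leave-one-out model $\theta_T^{-i}$ is obtained by skipping every step whose batch contains $i$.

LETS compares the losses of $\theta_t$ on $\mathcal B_t$ and on a second batch from the training set. Given the data, both batches are independent of $\theta_{t-1}$, and one step changes a loss by $O(\eta)$. The expected gap is therefore $O(1/K)$. The true gap can be much larger. For instance, let $k=1$, $|X|=1$, $\theta_0=0$ and $\ell(u,y)=-yu$, with $y$ an independent random sign. The test loss is $0$, while the expected training loss is $-\tau$.

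### 3.2 Learning Perturbation Radii for Validation

Split the steps into $A$ consecutive phases $I_1,\dots,I_A$ of equal length. For each example and phase, log the number of visits and the accumulated signal:
$$N_{i,a}=\#\{t\in I_a:i\in\mathcal B_t\},\qquad F_{i,a}=\eta\sum_{t\in I_a}g_{t,i}.$$
Given radii $P=(P_1,\dots,P_A)$, with $P_a\in\mathbb R^{k\times k}$, define the perturbed pre-activation
$$c_i(P)=X_i^\top\theta_T+\sum_{a=1}^AP_aF_{i,a}. \tag{2}$$
When $k=1$ and $|X_i|=1$, this is an ascent along the gradients contributed by example $i$, with one radius per phase.

Run (1) again from the same $\theta_0$ with independent batches, and form $c_i'(P)$ in the same way. Let $\psi_{i,a}=\nabla\ell(X_i^\top\theta'_{s(a)},y_i)$, where $s(a)$ is the latest epoch boundary at the start of phase $a$. The *gap of phase $a$* is
$$\Gamma_a(P)=\frac1n\sum_{i=1}^n\Big(N_{i,a}-\frac KA\Big)\big(c_i(P)-c_i'(P)\big)\psi_{i,a}^\top. \tag{3}$$
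Up to the factor $K/A$, this is the average of the score $(c_i-c_i')\psi_{i,a}^\top$ over the training batches of the phase, minus its expected average over a validation batch drawn from the training set.

We minimize the squared gap and report the perturbed training loss:
$$\hat P\in\arg\min_P\frac12\sum_{a=1}^A|\Gamma_a(P)|^2,\qquad
\hat{\mathcal L}=\frac1n\sum_{i=1}^n\ell(c_i(\hat P),y_i). \tag{4}$$
The radii can be identified only if the signals excite all $k$ directions. For a threshold $\gamma>0$, we check this by
$$\min_a\sigma_{\min}(\hat G_a)\ge\gamma,\qquad \hat G_a=\frac A{\tau n}\sum_{i=1}^nF_{i,a}\psi_{i,a}^\top. \tag{5}$$

> **Algorithm 1.** Two-run validation (TWIN).
>
> **Require:** training set; finite set $\mathcal R$ of SAM radii; $\theta_0,\eta,b,T,A,\gamma$.
> 1. **for** $\rho\in\mathcal R$ **do**
> 2. &emsp;run (1) twice with independent batches, logging visits and signals;
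> 3. &emsp;evaluate the second run on the training set once per epoch to obtain $\psi$;
> 4. &emsp;if (5) holds, solve (4) and record $\hat{\mathcal L}(\rho)$;
> 5. **end for**
> 6. **return** the first-run model whose radius $\hat\rho$ has the smallest recorded $\hat{\mathcal L}$.

Problem (4) is a linear system with a $kA\times kA$ matrix (Appendix A). We use $A\le\sqrt n$, so forming and solving it takes $O(n^2)$ operations for fixed $k$. This is the order of one epoch when $d\asymp n$.

### 3.3 Dithered TWIN

To dispense with (5), fix $\sigma>0$ and add $\sigma\omega_{t,i}$ to $g_{t,i}$ for each $i\in\mathcal B_t$, both in the update and in the log. The vectors $\omega_{t,i}$ are uniform on $\{\pm1\}^k$ and independent across steps, examples and runs. Replace (3) by
$$\Gamma_a(P)=\frac1n\sum_{t\in I_a}\sum_{i\in\mathcal B_t}\big(c_i(P)-c_i'(P)\big)\omega_{t,i}^\top. \tag{6}$$
The added noise has mean zero and is of the same order as the mini-batch noise.

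## 4 Guarantees

In this section, we state the accuracy of TWIN, then its consequence for the SAM radius, and finally two cases in which (5) need not be assumed. The proofs are in Appendix B.

### 4.1 Leave-One-Out Predictions and Test Loss

**Setups.** We make two assumptions with a common constant $C_0$.

**Assumption 1 (Smoothness).** The derivatives of $\ell(\cdot,y)$ of orders one, two and three are bounded by $C_0$, and $|\ell(0,y)|\le C_0$. Also $0\le\rho\le C_0$, and $\theta_0$ is deterministic with $|\theta_0|\le C_0\sqrt n$.

**Assumption 2 (Concentrated inputs).** We have $|X|\le C_0$ and $|\mathbb EX|\le C_0/\sqrt n$. For every convex $1$-Lipschitz function $f$ and every real $s$,
$$\mathbb E\exp\big(s(f(X)-\mathbb Ef(X))\big)\le\exp(C_0^2s^2/n).$$

Assumption 1 covers tanh networks with cross-entropy loss once $\alpha$ is passed through a smooth clipping map. The clipping can be chosen inactive during training, since these weights move by a bounded amount, by induction from the output layer down.

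When $n=O(d)$, Assumption 2 holds for centered Lipschitz images of a uniform point on the unit sphere of $\mathbb R^d$. It also holds for $x=\Sigma^{1/2}v/\sqrt d$, where $\|\Sigma\|=O(1)$ and $v$ has independent, centered, bounded entries [2]. Nothing is assumed about the law of $y$ given $X$.

**Results.**

**Theorem 1.** *There is a constant $C_*$, depending only on $C_0,k,b,\tau,\xi,\gamma$, with the following property. Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, let $A$ divide $T$, and suppose*
$$K\ge C_*\Lambda^2,\qquad C_*\le A\le\frac{\sqrt{\delta n}}{C_*\Lambda}. \tag{7}$$
*With probability at least $1-\delta$, if the check (5) passes, then (4) has a unique solution, all its gaps are zero, and*
$$\frac1n\sum_{i=1}^n\big|c_i(\hat P)-X_i^\top\theta_T^{-i}\big|^2\le C_*\Big(\frac1{A^2}+\frac{A\Lambda^2}{\delta n}\Big), \tag{8}$$
$$\big|\hat{\mathcal L}-\mathcal L(\theta_T)\big|\le\frac{C_*}A. \tag{9}$$

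Taking $A$ of the largest allowed order gives a test-loss error of $O(\log T/\sqrt{\delta n})$. For fixed $\delta$, taking $A\asymp n^{1/3}$ gives root-mean-square error $\tilde O(n^{-1/3})$ for the leave-one-out predictions. The number of epochs enters these rates only through $\log T$, and the dimension $D$ does not enter.

The power $n^{-1/2}$ cannot be improved. The loss may contain an additive Bernoulli term that depends only on the label, and its mean cannot be estimated faster.

### 4.2 Choosing the SAM Radius

**Corollary 2.** *Suppose the hypotheses of Theorem 1 hold for every $\rho\in\mathcal R$, with $\delta/|\mathcal R|$ in place of $\delta$. With probability at least $1-\delta$, every $\rho\in\mathcal R$ that passes (5) satisfies*
$$\mathcal L(\theta_T(\hat\rho))\le\mathcal L(\theta_T(\rho))+2C_*/A.$$

The last term can be made $O(\Lambda\sqrt{|\mathcal R|/(\delta n)})$. The selected model and all its competitors are trained on the full training set.

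### 4.3 Removing the Check

**Proposition 3.** *Let $k=1$, $y\in\{\pm1\}$ and $\ell(u,y)=\varphi(yu)$ with $\varphi'<0$ everywhere. There is $\gamma>0$, depending only on $\varphi,C_0,b,\tau,\xi$, for which (5) passes on the event of Theorem 1.*

This includes the logistic loss and the nonconvex sigmoid loss, at every fixed horizon.

**Theorem 4.** *For dithered TWIN, Theorem 1 and Corollary 2 hold without the check (5). The constant depends on $\sigma$ in place of $\gamma$, and $\theta_T$ is the model trained with dither.*

## 5 Conclusion

Validation batches drawn from the training set carry enough information to recover the test loss, even after every example has been used many times. Closing the gap (3) learns the perturbation that undoes each example's effect on itself. Two runs then do the work of $n$ leave-one-out runs.

The results concern fixed width, batch size and horizon, and the constants can grow rapidly with $\tau$ and $1/\gamma$. At a fixed horizon, more epochs means smaller steps. We have not treated momentum, random reshuffling or online updates of $\rho$, and we report no experiments.

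## Appendix A. Derivation of the Linear System (step 4 in Algorithm 1)

For a batch $\mathcal B$, let $\mathbf X_{\mathcal B}=[X_i]_{i\in\mathcal B}$ and $L(u)=\sum_{i\in\mathcal B}\ell(u_i,y_i)$. Write $\mathbf X_t=\mathbf X_{\mathcal B_t}$. Update (1) is $\theta_t=\theta_{t-1}-\eta\mathbf X_tg_t$, where $g_t=g(\mathbf X_t^\top\theta_{t-1};\mathcal B_t)$ and
$$g(u;\mathcal B)=\nabla L\Big(u+\rho\frac{\mathbf X_{\mathcal B}^\top\mathbf X_{\mathcal B}\nabla L(u)}{\sqrt{|\mathbf X_{\mathcal B}\nabla L(u)|^2+\xi^2}}\Big).$$
This map depends only on the examples in $\mathcal B$, and it is bounded together with its first two derivatives. The proof of Theorem 1 uses nothing else about SAM.

For an array $Y=(Y_i)_{i\le n}$ of column vectors computed from a run, define
$$\Gamma_a[Y]=\frac1n\sum_{t\in I_a}\sum_{i=1}^n\Big(\mathbf 1\{i\in\mathcal B_t\}-\frac bn\Big)(Y_i-Y_i')\psi_{i,a}^\top,$$
and let $\Gamma[Y]=[\Gamma_1[Y],\dots,\Gamma_A[Y]]$. Put $u_i=X_i^\top\theta_T$, stack the $F_{i,a}$ into $F_i\in\mathbb R^{kA}$, and regard $P$ as a $k\times kA$ matrix. Then
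$$c_i(P)=u_i+PF_i,\qquad \Gamma(P)=\Gamma[u]+PM,\qquad M=\Gamma[F]. \tag{10}$$
If $M$ is invertible, then $\hat P=-\Gamma[u]M^{-1}$ is the unique minimizer and all its gaps vanish.

## Appendix B. Theoretical Analysis

Constants $C$ depend on the fixed parameters but not on $C_*$, which is taken sufficiently large. Condition (7) implies
$$C_*^2\Lambda^2\le n\le T,\qquad \sqrt{\Lambda/n}\le1/A,\qquad \delta\ge C_*/T.$$
We often use $\eta T=\tau n/b$.

### B.1 Preliminaries

The first lemma is the classical variance argument for deleted estimates [3,6].

**Lemma 5.** *Let $V_1,\dots,V_m$ be independent. Suppose the vectors $S_t$ and $S_t^{(s)}$, $s\ne t$, have mean zero when only $V_t$ is integrated out. Suppose also that $S_t^{(s)}$ does not depend on $V_s$. Then*
$$\mathbb E\Big|\sum_tS_t\Big|^2\le\sum_t\mathbb E|S_t|^2+\sum_{s\ne t}\mathbb E|S_t-S_t^{(s)}|^2.$$

*Proof.* For $s\ne t$ we have $\mathbb E\langle S_t,S_s\rangle=\mathbb E\langle S_t-S_t^{(s)},S_s-S_s^{(t)}\rangle$, because each extra term vanishes on integrating out $V_s$ or $V_t$. Now use $2\langle x,y\rangle\le|x|^2+|y|^2$. ∎

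For a finite sequence $\phi$, define
$$\|\phi\|_{\rm var}=\max_a|\phi_a|+\sup_{a_1<a_2<\cdots}\Big(\sum_r|\phi_{a_{r+1}}-\phi_{a_r}|^2\Big)^{1/2}.$$
A bound on this norm is preserved, up to constants, by products and by inversion when the inverses are bounded. Averaging over phases does not increase it, since the result is an average of subsequences.

For $0\le j\le\lceil\log_2A\rceil$, let $\mathcal D_j$ partition $\{1,\dots,A\}$ into consecutive intervals of length $2^j$, the last possibly shorter. Define
$$\|\zeta\|_\#=\sum_j\Big(\sum_{\mathcal I\in\mathcal D_j}\Big|\sum_{a\in\mathcal I}\zeta_a\Big|^2\Big)^{1/2}.$$
The term $j=0$ shows that $|\zeta|\le\|\zeta\|_\#$. The next lemma is a discrete version of Young's argument [27].

**Lemma 6.** *For matrix sequences, $|\sum_a\zeta_a\phi_a|\le\|\zeta\|_\#\|\phi\|_{\rm var}$.*

*Proof.* Let $\phi^j$ equal, on each interval of $\mathcal D_j$, the value of $\phi$ at its left endpoint. Then $\phi^0=\phi$, and the last $\phi^j$ is constant. The difference $\phi^j-\phi^{j+1}$ is constant on the intervals of $\mathcal D_j$, and its nonzero values are increments of $\phi$ over non-overlapping intervals. Telescope and apply Cauchy–Schwarz at each level. ∎

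We call a random sequence $\zeta$ a *noise sequence* if $\mathbb E|\sum_{a\in\mathcal I}\zeta_a|^2\le C|\mathcal I|/(An)$ for every interval $\mathcal I$. By Minkowski's inequality, a noise sequence satisfies
$$\mathbb E\|\zeta\|_\#^2\le C\Lambda^2/n. \tag{11}$$

**Lemma 7.** *Let $v$ and $J$ be deterministic.*

*(a) $\mathbb E|X^\top v|^2\le C|v|^2/n$.*

*(b) With probability at least $1-T^{-60}$, we have $|X^\top v|\le C|v|\sqrt{\Lambda/n}$ and $|X^\top JX-\mathbb EX^\top JX|\le C\|J\|\sqrt{\Lambda/n}$.*

*(c) With probability at least $1-e^{-n}$, $\|[X_1,\dots,X_n]\|\le C$.*

*Proof.* The linear bounds follow directly from Assumption 2. Each entry of $X^\top JX$ is a difference of two terms $f(X)^2$, where $f(X)=|B\operatorname{vec}X|$ and $\|B\|^2\le\|J\|$. Such an $f$ is convex and $\|B\|$-Lipschitz, and $f(X)\le C_0\|B\|$. This gives the quadratic bound.

For (c), fix a unit vector $(v_i)\in\mathbb R^{nk}$. The variable $|\sum_iX_iv_i|$ has mean at most $2C_0$. Its $i$th Doob increment is a centered, convex, $|v_i|$-Lipschitz function of $X_i$. It therefore exceeds $2C_0+x$ with probability at most $e^{-nx^2/(4C_0^2)}$. Take a union bound over a $1/2$-net of size $5^{nk}$. ∎

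Let $\mathcal S_i=\{t:i\in\mathcal B_t\}$ and $N_i(I)=|\mathcal S_i\cap I|$. The Chernoff bound gives $\Pr(N_i(I)>2b|I|/n+x)\le e^{-x}$. Let $\Omega$ be the event that Lemma 7(c) holds and that, in both runs,
$$\eta N_i(I)\le C\big(|I|/T+\Lambda/K\big)\quad\text{for all }i\text{ and all intervals }I. \tag{12}$$
Then $\Pr(\Omega^c)\le3T^{-50}$. On $\Omega$ we have $\eta|\mathcal S_i|\le C$, and a fresh batch satisfies
$$\mathbb E_{\mathcal B}|\mathbf X_{\mathcal B}^\top v|^2=\frac bn\sum_i|X_i^\top v|^2\le C|v|^2/n. \tag{13}$$

Because signals and features are bounded, every variable whose second moment is taken below is surely at most $CT^{10}$. Thus $\Omega^c$ contributes at most $CT^{-30}$ to such a moment. This is smaller than every bound we claim, and we absorb it without further comment.

### B.2 Proof of Theorem 1

For a set $U$ of steps, a superscript $U$ refers to the first run with those steps skipped and their signals set to zero. We abbreviate $\{t\}$, $\{t,s\}$ and $\mathcal S_i$ by $(t)$, $(t,s)$ and $-i$.

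Claims 1 and 2 show that correct radii exist. Claims 3 and 4 show that the gaps identify them. Claims 5 and 6 give the faster rate for the test loss.

**Claim 1.** *On $\Omega$, suppose $\|H_t\|\le C$ and*
$$\Delta_t=(I-\eta\mathbf X_tH_t\mathbf X_t^\top)\Delta_{t-1}+e_t.$$
*Then*
$$\|\Delta\|_{\rm var}+\Big(\eta\sum_t|\mathbf X_t^\top\Delta_{t-1}|^2\Big)^{1/2}\le C\Big(|\Delta_0|+\sum_t|e_t|\Big). \tag{14}$$
*For $\Delta=\theta^U-\theta^{\tilde U}$, the left side is at most $C\eta|U\triangle\tilde U|$. Moreover, $\|\theta\|_{\rm var}+\|\theta'\|_{\rm var}\le C\sqrt n$.*

For an interval $I$, let $\mathbf Y_I=\sqrt\eta\,[\mathbf X_t]_{t\in I}$. By (12) and Lemma 7(c),
$$\|\mathbf Y_I\|^2=\Big\|\sum_i\eta N_i(I)X_iX_i^\top\Big\|\le C\big(|I|/T+\Lambda/K\big).$$
Let $\mathbf L_I$ be the strictly block lower triangular part of $\mathbf Y_I^\top\mathbf Y_I$. Splitting $I$ into halves $I_-,I_+$ gives
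$$\|\mathbf L_I\|\le\|\mathbf Y_I\|^2+\max(\|\mathbf L_{I_-}\|,\|\mathbf L_{I_+}\|).$$
The recursion has depth $O(\Lambda)$, so $\|\mathbf L_I\|\le C(|I|/T+\Lambda^2/K)$. By (7), we can divide the steps into at most $C$ intervals on which $\|\mathbf L_I\|\max_t\|H_t\|\le1/2$.

On such an interval, starting after step $t_0$, put $p_t=\sqrt\eta\,\mathbf X_t^\top\Delta_{t-1}$. Summing the recursion gives
$$p=p^0-\mathbf L_I\operatorname{diag}(H_t)\,p,\qquad |p^0|\le\|\mathbf Y_I\|\Big(|\Delta_{t_0}|+\sum_t|e_t|\Big).$$
Hence $|p|\le2|p^0|$. For any $s<t$ we also have
$$|\Delta_t-\Delta_s|\le C\Big(\sum_{s<r\le t}|p_r|^2\Big)^{1/2}+\sum_{s<r\le t}|e_r|.$$
Induction over the intervals bounds $|p|$ and $\max_t|\Delta_t|$. The last display then bounds the variation, which proves (14).

For two runs, take $H_t$ to be the average of $\nabla g$ between their pre-activations if both perform step $t$, and zero otherwise. Then $|e_t|\le C\eta$ on $U\triangle\tilde U$, and $e_t=0$ elsewhere. Finally, $|\theta_t-\theta_s|^2\le\|\mathbf Y_{(s,t]}\|^2\,\eta\sum_{s<r\le t}|g_r|^2\le C\eta(t-s)$, which proves the last assertion.

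**Claim 2.** *On $\Omega$, outside an event of probability $T^{-50}$, there are random radii $P^\star$ with $|P^\star_a|\le C$ and $|P^\star_{a+1}-P^\star_a|\le C/A$ such that*
$$|c_i(P^\star)-c_i^U(P^\star)|\le C\eta|U|/A\quad\text{for all }i\text{ and }U\subseteq\mathcal S_i. \tag{15}$$
*In particular, $|c_i(P^\star)-X_i^\top\theta_T^{-i}|\le C/A$.*

Let $H_t=\nabla g(\mathbf X_t^\top\theta_{t-1};\mathcal B_t)$, and define
$$J(t,s)=(I-\eta\mathbf X_tH_t\mathbf X_t^\top)\cdots(I-\eta\mathbf X_{s+1}H_{s+1}\mathbf X_{s+1}^\top),\qquad J(s,s)=I.$$
Define $H_t^{-i}$ and $J^{-i}$ along the leave-one-out run, with $H_t^{-i}=0$ for $t\in\mathcal S_i$. By (14), all these products have norm at most $C$.

Set $R_t=\mathbb E_X[X^\top J(T,t)X]$, where only the fresh $X$ is integrated out. By Lemma 7(a) and Cauchy–Schwarz,
$$|R_t-R_{t-1}|=\eta\big|\mathbb E_X[X^\top J(T,t)\mathbf X_tH_t\mathbf X_t^\top X]\big|\le C\eta/n\le C/T.$$
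We take $P^\star_a=R_{aT/A}$.

The two products satisfy
$$J(T,t)-J^{-i}(T,t)=-\eta\sum_{s>t}J^{-i}(T,s)\mathbf X_s(H_s-H_s^{-i})\mathbf X_s^\top J(s-1,t).$$
Claim 1 and Cauchy–Schwarz give $\eta\sum_s\|H_s-H_s^{-i}\|\le C\eta|\mathcal S_i|+C\sqrt{\eta T}\le C\sqrt n$. By Lemma 7(a), $R_t$ is therefore within $C/\sqrt n$ of $\mathbb E_X[X^\top J^{-i}(T,t)X]$.

Given the batches, $J^{-i}$ does not depend on $z_i$. Lemma 7(b) and a union bound yield
$$\big|X_i^\top J^{-i}(T,t)X_j-\mathbf 1\{j=i\}R_t\big|\le C\sqrt{\Lambda/n}\le C/A\quad\text{for all }i,j,t. \tag{16}$$

Now let $\Delta=\theta-\theta^U$ and $r_t=g_t-g_t^U-H_t^{-i}\mathbf X_t^\top\Delta_{t-1}$. We have the exact identity
$$X_i^\top\Delta_T=-\eta\sum_t\sum_{j\in\mathcal B_t}X_i^\top J^{-i}(T,t)X_j\,r_{t,j}. \tag{17}$$
For $t\in\mathcal S_i$, the residual is $r_t=g_t-g_t^U$. Its norm is at most $C$ on $U$, and at most $C\eta|U|$ on $\mathcal S_i\setminus U$. For $t\notin\mathcal S_i$, Taylor's theorem gives
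$$|r_t|\le C\big(|\mathbf X_t^\top(\theta_{t-1}-\theta_{t-1}^{-i})|+|\mathbf X_t^\top\Delta_{t-1}|\big)\,|\mathbf X_t^\top\Delta_{t-1}|.$$
Claim 1, Cauchy–Schwarz and $\eta|U|\le\eta|\mathcal S_i|\le C$ now give $\eta\sum_t|r_t|\le C\eta|U|$.

Substitute (16) into (17), and replace $R_t$ by $P^\star_a$ for $t\in I_a$. The result is
$$X_i^\top\Delta_T=-P^\star(F_i-F_i^U)+O(\eta|U|/A),$$
which is (15). The last assertion follows because $F_i^{-i}=0$.

**Claim 3.** *Write $\Gamma_a[Y]=O_a[Y]+Z_a[Y]$, where*
$$O_a[Y]=\frac1n\sum_{t\in I_a}\sum_{i\in\mathcal B_t}(Y_i-Y_i^{(t)})\psi_{i,a}^\top.$$
*Then $Z[Y]$ is a noise sequence for $Y=u$, for $Y=F$, and for each tail sum $Y=F_{\ge r}:=(\sum_{a\ge r}F_{i,a})_{i\le n}$, uniformly in $r$.*

On $\Omega$, each of these arrays satisfies
$$|Y-Y^{(t)}|\le C\eta,\qquad |Y^{(t)}-Y^{(t,s)}|\le C\eta, \tag{18}$$
where the norm is taken over all examples. For $u$, this follows from Claim 1 and Lemma 7(c). For the other arrays, Cauchy–Schwarz and Claim 1 give
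$$\sum_i\Big(\sum_a|F_{i,a}-F_{i,a}^{(t)}|\Big)^2\le C\eta^2+2\max_i(\eta|\mathcal S_i|)\,\eta\sum_{v\ne t}|g_v-g_v^{(t)}|^2\le C\eta^2.$$
The same calculation applies when one step is already skipped.

Given the data, $Y'$ is an independent copy of $Y$. The Efron–Stein inequality [2], in the form $\mathbb E|Y-\mathbb EY|^2\le\sum_t\mathbb E|Y-Y^{(t)}|^2$ applied conditionally on the data, yields
$$\mathbb E|Y^{(t)}-Y'|^2\le CT\eta^2. \tag{19}$$
This is the variance reduction supplied by the second run.

Fix an interval $\mathcal I$ of phases, let $I$ be their union, and let $a(t)$ be the phase of step $t$. Define
$$S_t=\sum_i\Big(\mathbf 1\{i\in\mathcal B_t\}-\frac bn\Big)(Y_i^{(t)}-Y_i')\psi_{i,a(t)}^\top.$$
Then
$$\sum_{a\in\mathcal I}Z_a[Y]=\frac1n\sum_{t\in I}S_t-\frac b{n^2}\sum_{t\in I}\sum_i(Y_i-Y_i^{(t)})\psi_{i,a(t)}^\top.$$
By (18), the second term is at most $C|I|\eta n^{-3/2}\le C|I|/(T\sqrt n)$.

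Define $S_t^{(s)}$ by using $Y^{(t,s)}$ in place of $Y^{(t)}$. These variables satisfy the hypotheses of Lemma 5 with $V_t=\mathcal B_t$, conditionally on the data and the second run. Averaging over $\mathcal B_t$ and using (18) and (19) gives
$$\mathbb E|S_t|^2\le CT\eta^2/n,\qquad \mathbb E|S_t-S_t^{(s)}|^2\le C\eta^2/n.$$
The first term therefore has second moment at most $C|I|T\eta^2/n^3\le C|I|/(Tn)$. Since $|I|/T=|\mathcal I|/A$, the claim follows.

We next describe $M$. For a fresh batch, define
$$\bar g_i(\theta)=\mathbb E_{\mathcal B}\big[g_i(\mathbf X_{\mathcal B}^\top\theta;\mathcal B)\mid i\in\mathcal B\big],\qquad
d_{t,i}(s)=\bar g_i(\theta_{s-1})-\bar g_i(\theta_{s-1}^{(t)}).$$
Let $G$ be block diagonal with blocks $G_a$, and let $Q$ have blocks $Q_{ra}$, where
$$G_a=\frac AT\sum_{t\in I_a}\frac1n\sum_i\bar g_i(\theta_{t-1})\psi_{i,a}^\top,\qquad
Q_{ra}=\frac AT\sum_{s\in I_r}\frac1n\sum_{t\in I_a}\sum_{i\in\mathcal B_t}d_{t,i}(s)\psi_{i,a}^\top.$$

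**Claim 4.** *We have $M=\frac\tau A(G+Q)+\mathcal N$, where the block columns of $\mathcal N$ form a noise sequence. The sequence $(\hat G_a-G_a)/A$ is also a noise sequence. Moreover, $Q_{ra}=0$ for $r<a$, and $|Q_{ra}|\le C/A$ on $\Omega$.*

The statements about $Q$ follow from $d_{t,i}(s)=0$ for $s\le t$ and $|d_{t,i}(s)|\le C\eta$.

By Claim 3, it remains to study $O_a[F]$. Its $r$th block is
$$\frac\tau A\hat G_a\mathbf 1\{r=a\}+\frac\eta n\sum_{t\in I_a}\sum_{i\in\mathcal B_t}\ \sum_{s\in I_r,\,s>t}(g_{s,i}-g_{s,i}^{(t)})\psi_{i,a}^\top. \tag{20}$$
Given the data, the second run and the earlier batches, $g_{s,i}$ has mean $\frac bn\bar g_i(\theta_{s-1})$. The analogous formula holds for $g_{s,i}^{(t)}$ when $s>t$. Replacing the signals in (20) by these means gives the $(r,a)$ block of $\frac\tau A(G+Q)$.

Both replacement errors are martingale sums. Fix $\mathcal I$ and $I$ as before, and put $h=|I|/T$. The first error has $|I|$ increments of size at most $C\eta/n\le C/T$, so its second moment is at most $Ch/T$. This also proves the statement about $\hat G$.

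Summed over $a\in\mathcal I$, the second error has increments $\eta/n$ times the centered versions of
$$m_s=\sum_{i\in\mathcal B_s}\ \sum_{t\in I\cap\mathcal S_i,\,t<s}(g_{s,i}-g_{s,i}^{(t)})\psi_{i,a(t)}^\top.$$
On $\Omega$, each summand is at most $C\eta$. Since $\mathcal B_s$ is independent of the earlier batches,
$$\mathbb E|m_s|^2\le C\eta^2\,\mathbb EN_1(I)^2\le C\eta^2(K^2h^2+Kh)\le Ch.$$
Summing over all $s$, and hence over all block rows, gives second moment at most $Ch/T$. As $T\ge n$, both errors are noise sequences.

**Claim 5.** *On $\Omega$, $\|(G_a)_a\|_{\rm var}\le C$. Also $\|Q\phi\|_{\rm var}\le C\max_a|\phi_a|$ for every block column $\phi$.*

By (13), the map $\theta\mapsto\frac1n\sum_i\bar g_i(\theta)v_i^\top$ is $C/\sqrt n$-Lipschitz whenever the $v_i$ are bounded. Similarly,
$$\frac1n\sum_i|\psi_{i,a}-\psi_{i,r}|\le C|\theta'_{s(a)}-\theta'_{s(r)}|/\sqrt n.$$
The first assertion follows from Claim 1, because $s(a)$ is nondecreasing.

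For the second, assume $\max_a|\phi_a|\le1$. Then $(Q\phi)_r$ is the average over $s\in I_r$ of
$$q(s)=\frac1n\sum_t\sum_{i\in\mathcal B_t}d_{t,i}(s)\psi_{i,a(t)}^\top\phi_{a(t)},$$
and $|q(s)|\le C$. The derivative bounds on $g$ imply
$$|g(u)-g(u-w)-g(\tilde u)+g(\tilde u-\tilde w)|\le C|w-\tilde w|+C|w|\,|u-\tilde u|.$$
Put $\Delta^t=\theta-\theta^{(t)}$ and $v=\theta_{s-1}-\theta_{\tilde s-1}$. It follows that
$$|d_{t,i}(s)-d_{t,i}(\tilde s)|\le C|\Delta^t_{s-1}-\Delta^t_{\tilde s-1}|+C\eta\,\mathbb E_{\mathcal B}\big[|\mathbf X_{\mathcal B}^\top v|\mid i\in\mathcal B\big].$$
Sum this inequality, using $\eta|\mathcal S_i|\le C$ and (13), to obtain
$$|q(s)-q(\tilde s)|\le\frac Cn\sum_t|\Delta^t_{s-1}-\Delta^t_{\tilde s-1}|+\frac{C|v|}{\sqrt n}.$$
Claim 1 now gives $\|q\|_{\rm var}\le C+C\eta T/n\le C$.

**Claim 6.** *Let $\kappa_i=\nabla\ell(X_i^\top\theta_T^{-i},y_i)$. There is a decomposition*
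$$\frac1n\sum_iF_{i,a}\kappa_i^\top=\frac\tau A\lambda_a+\tilde\lambda_a$$
*with $\|\lambda\|_{\rm var}\le C$ on $\Omega$ and $\mathbb E|\tilde\lambda|^2\le C/n$. In addition, the leave-one-out loss $\mathcal L_{\rm loo}=\frac1n\sum_i\ell(X_i^\top\theta_T^{-i},y_i)$ satisfies*
$$\mathbb E|\mathcal L_{\rm loo}-\mathcal L(\theta_T)|^2\le C/n.$$

Define $\lambda_a$ like $G_a$, with $\kappa_i$ in place of $\psi_{i,a}$. Its variation is bounded as in Claim 5. The remainder is
$$\tilde\lambda_a=\frac\eta n\sum_{t\in I_a}\sum_i\Big(g_{t,i}-\frac bn\bar g_i(\theta_{t-1})\Big)\kappa_i^\top.$$

Let $\kappa_i^{(t)}$ and $\kappa_i^{(t,s)}$ be computed with the indicated steps skipped in addition to $\mathcal S_i$. None of these runs uses $z_i$. Hence Lemma 7(a) and Claim 1 give
$$\mathbb E|\kappa_i-\kappa_i^{(t)}|^2+\mathbb E|\kappa_i^{(t)}-\kappa_i^{(t,s)}|^2\le C\eta^2/n. \tag{21}$$
If $g_{t,i}\ne0$, then $t\in\mathcal S_i$ and $\kappa_i=\kappa_i^{(t)}$. Replacing $\kappa_i$ by $\kappa_i^{(t)}$ in $\tilde\lambda_a$ therefore affects only the $\bar g_i$ term. By (21), the change has $L^2$ norm at most $C/(A\sqrt n)$.

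After this replacement, the inner sum $S_t$ is bounded and has mean zero with respect to $\mathcal B_t$. Define $S_t^{(s)}$ by also skipping step $s$ throughout. Equations (13) and (21) and Claim 1 give $\mathbb E|S_t-S_t^{(s)}|^2\le C\eta^2/n$. Lemma 5 then yields
$$\mathbb E\Big|\frac\eta n\sum_{t\in I_a}S_t\Big|^2\le\frac C{AT}.$$
Summing over $a$ proves the bound on $\tilde\lambda$.

For the last assertion, fix the batches and apply Lemma 5 with $V_i=z_i$ and
$$S_i=\ell(X_i^\top\theta_T^{-i},y_i)-\mathcal L(\theta_T^{-i}).$$
Define $S_i^{(j)}$ by skipping $\mathcal S_i\cup\mathcal S_j$. Lemma 7(a) and Claim 1 give $\mathbb ES_i^2\le C$ and $\mathbb E|S_i-S_i^{(j)}|^2\le C/n$. Thus $\frac1n\sum_iS_i$ has second moment at most $C/n$. The same two results give $|\mathcal L(\theta_T^{-i})-\mathcal L(\theta_T)|\le C/\sqrt n$ on $\Omega$, which proves the claim.

**Combining the claims.** Let $\nu=C_1\Lambda/\sqrt{\delta n}$, with $C_1$ a sufficiently large constant. By (11) and Markov's inequality, there is an event of probability at least $1-\delta$ on which $\Omega$ and Claim 2 hold and each of the following is at most $\nu$:
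$$\|\mathcal N\|_\#,\qquad \frac1A\max_a|\hat G_a-G_a|,\qquad |\tilde\lambda|,\qquad |\mathcal L_{\rm loo}-\mathcal L(\theta_T)|,$$
$$\|Z[u]\|_\#+\|Z[F_{\ge1}]\|_\#+\frac1A\sum_r\|Z[F_{\ge r}]\|_\#.$$
Work on this event and suppose (5) passes. By (7), $A\nu\le C_1/C_*$, which we can make as small as needed.

*The gaps at $P^\star$.* By (10), $\Gamma(P^\star)=\beta+\zeta$, where
$$\beta=O[u]+P^\star O[F],\qquad \zeta=Z[u]+P^\star Z[F].$$
Applying (15) with $U=\{t\}$ gives
$$|\beta_a|\le\frac{bT}{nA}\cdot\frac{C\eta}A\le\frac C{A^2}.$$
With $P_0^\star=0$, summation by parts gives $P^\star Z[F]=\sum_r(P_r^\star-P_{r-1}^\star)Z[F_{\ge r}]$. Hence $\|\zeta\|_\#\le C\nu$. These calculations are pathwise, so it does not matter that $P^\star$ depends on the batches.

*Solving the system.* We have $\sigma_{\min}(G_a)\ge\gamma-A\nu\ge\gamma/2$. The matrix $G+Q$ is block lower triangular. Since $A\ge C_*$, its diagonal blocks have inverses of norm at most $C$. Its other blocks have norm at most $C/A$.

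Forward substitution and $(1+C/A)^A\le e^C$ show that $(G+Q)^{-1}$ has diagonal blocks bounded by $C$ and other blocks bounded by $C/A$. It is therefore bounded both in operator norm and as a map for the maximum block norm.

Since $\|\mathcal N\|\le\nu$ and $A\nu$ is small, $M$ is invertible with $\|M^{-1}\|\le CA$. Thus $\hat P$ is unique and $\Gamma(\hat P)=0$. The error $\Xi=\hat P-P^\star$ satisfies
$$\Xi M=-(\beta+\zeta),\qquad |\Xi|\le C(A^{-1/2}+A\nu)\le C. \tag{22}$$

*Proof of (8).* We have $\sum_a|F_{i,a}|\le C$ and $\frac1n\sum_i|F_{i,a}|\le C/A$. By Cauchy–Schwarz,
$$\frac1n\sum_i|\Xi F_i|^2\le\frac Cn\sum_{i,a}|\Xi_a|^2|F_{i,a}|\le\frac{C|\Xi|^2}A\le C(A^{-2}+A\nu^2). \tag{23}$$
Claim 2 gives $c_i(\hat P)-X_i^\top\theta_T^{-i}=\Xi F_i+O(1/A)$, so (8) follows.

*Proof of (9).* The right side of (23) is at most $C/A$. Taylor's theorem and Claim 6 therefore give
$$\hat{\mathcal L}-\mathcal L_{\rm loo}=\frac\tau A\operatorname{tr}(\Xi\lambda)+\operatorname{tr}(\Xi\tilde\lambda)+O(1/A). \tag{24}$$
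The second term is at most $C\nu$ in absolute value.

For the first term, let $\phi=(G+Q)^{-1}\lambda$, so that $\max_a|\phi_a|\le C$. The identity
$$\phi_a=G_a^{-1}\big(\lambda_a-(Q\phi)_a\big)$$
and Claims 5 and 6 improve this to $\|\phi\|_{\rm var}\le C$. By Claim 4 and (22),
$$\frac\tau A\Xi\lambda=\Xi(M-\mathcal N)\phi=-\beta\phi-\zeta\phi-\Xi\mathcal N\phi.$$
We have $|\beta\phi|\le C/A$. Lemma 6 bounds $|\zeta\phi|$ and $|\mathcal N\phi|$ by $C\nu$, and $|\Xi|\le C$. Since $\nu\le1/A$, expression (24) is $O(1/A)$. Adding $|\mathcal L_{\rm loo}-\mathcal L(\theta_T)|\le\nu$ proves (9). ∎

### B.3 Remaining Proofs

*Proof of Corollary 2.* Take a union bound over $\mathcal R$, apply (9) at $\rho$ and $\hat\rho$, and use $\hat{\mathcal L}(\hat\rho)\le\hat{\mathcal L}(\rho)$. ∎

*Proof of Proposition 3.* On $\Omega$, every iterate of either run satisfies $\frac1n\sum_i|X_i^\top\theta|^2\le C$, with $C$ independent of $\gamma$. For each $t$ and $a$, at least half of the examples therefore have both $|X_i^\top\theta_{t-1}|$ and $|X_i^\top\theta'_{s(a)}|$ at most $2\sqrt C$.

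The ascent step changes a pre-activation by at most $C_0^2$. Since $\varphi'$ is continuous and negative, $\bar g_i(\theta_{t-1})\psi_{i,a}$ is at least a constant $c>0$ on those examples and nonnegative on the rest. Thus $G_a\ge c/2$. Taking $\gamma=c/4$ gives $\hat G_a\ge G_a-\gamma/2\ge\gamma$. ∎

*Proof of Theorem 4.* Treat $(\mathcal B_t,\omega_t)$ as the random variable of step $t$. The dithered signal is bounded and has the same derivatives and the same mean $\bar g_i$. The proofs of Claims 1, 2 and 6 are therefore unchanged.

In Claim 3, replace $\psi_{i,a}$ by $\omega_{t,i}$ in $O_a$, and use
$$S_t=\sum_{i\in\mathcal B_t}(Y_i^{(t)}-Y_i')\omega_{t,i}^\top.$$
This has mean zero with respect to step $t$ and satisfies the same moment bounds. The term with coefficient $b/n^2$ is absent.

In Claim 4, the first term of (20) becomes $\frac\eta n\sum_{t\in I_a}\sum_{i\in\mathcal B_t}g_{t,i}\omega_{t,i}^\top$ on the diagonal. Its conditional means sum to $\frac\tau A\sigma I$, so $G_a=\sigma I$. Define $Q$ with $\omega_{t,i}$ in place of $\psi_{i,a}$. The estimates involving $Q$ in Claims 4 and 5 use only that this factor is bounded and known after step $t$, so they still hold.

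The check (5) was used only to bound $G_a^{-1}$, which is now $\sigma^{-1}I$. The rest of the proof applies as written. ∎
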